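# Exact Smoothing of Projections for Nonsmooth Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Chen smoothed the projection onto a box so that a composite max contraction keeps both its fixed point and its contraction factor. We ask which other mappings can be smoothed in this way. We prove that the projection onto every semialgebraic closed convex set, and more generally every definable firmly nonexpansive mapping, has smooth nonexpansive approximations that coincide with it at each given point once the smoothing parameter is small. No nondegeneracy condition is needed. The smoothed composite problem keeps its Lipschitz bound and its whole solution set, even when the bound is 1 and the solution is not unique. In the contractive case, this gives a globally convergent Anderson(m) algorithm with the r-factor known for smooth problems. We also characterize the piecewise affine mappings that can be smoothed exactly with a given Lipschitz constant: maximal stretching must be a transitive relation.

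## 1. Introduction

This paper concerns smoothing approximations and Anderson acceleration for the composite fixed point problem

$$u=G(u):=H(P_\Omega(Q(u))).\tag{1.1}$$

Here $Q:\mathbb R^n\to\mathbb R^l$ and $H:\mathbb R^l\to\mathbb R^n$ are smooth, with Lipschitz constants $c_Q$ and $c_H$, and $P_\Omega$ is the Euclidean projection onto a closed convex set. We put $c=c_Hc_Q$ and $F(u)=G(u)-u$. Variational inequalities, constrained minimax problems and conic complementarity problems have this form.

Anderson acceleration [1] builds each iterate from the last $m+1$ values of $G$. For a smooth contraction and bounded coefficients, it converges locally with r-factor at most $c$ [8, 19]. Bian and Li [7] obtained this factor for a globalized method when $G$ is differentiable at its fixed point. The local results for proximal methods in [16, 18] use conditions that make the iteration smooth near the solution. At a degenerate solution of (1.1), such conditions generally fail.

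When $\Omega$ is a box, Bian and Chen [6] avoided this difficulty with a piecewise quadratic approximation of $\max\{t,0\}$. The resulting mapping $\mathcal G(\cdot,\mu)$ is smooth, is a contraction with factor $c$, and has the same fixed point as $G$ for all small $\mu$. The fixed point need not be known in advance, because the approximation has the following property.

**Definition 1.1.** A family of continuously differentiable mappings $\mathcal G(\cdot,\mu)$, defined for small $\mu>0$, is an *exact smoothing* of $G$ if for every $u$ there is $\bar\mu>0$ such that $\mathcal G(u,\mu)=G(u)$ for all $\mu\le\bar\mu$. The family is *$c$-Lipschitz* if each of its members is.

Li and Bian [17] later based a convergence theory on an abstract class of smoothing functions that preserve the fixed point, and constructed such functions for nonsmoothness of max type.

Is it the product structure of a box that allows an exact smoothing with no loss in the Lipschitz constant? The standard tools do not decide this. Convolution keeps the constant but changes the values. Gluing with cutoff functions keeps values but can increase the constant. A projection leaves no room for an increase, since it is an isometry on $\Omega$ and on outward translates of its exposed faces.

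The contributions of this paper are as follows. In Section 2, we find a three-point obstruction to exact smoothing with a given constant, and prove that it is the only obstruction for piecewise affine mappings. In Section 3, we prove the main result, Theorem 3.5: every definable projection, proximal mapping or resolvent of a maximal monotone operator has a nonexpansive exact smoothing. We deduce that the solution set of (1.1) is preserved whenever $c\le1$, and give an Anderson(m) algorithm for $c<1$. Section 4 contains applications and two counterexamples that show the role of the hypotheses.

Several ingredients come from other settings. Eventual pointwise equality is the discrete convergence of Császár and Laczkovich [11]. Proposition 2.1 uses the differentiability of nonexpansive mappings along the sets where they are isometries, as studied by Ciosmak [10]. Lemmas 3.1 and 3.2 adapt arguments on generic continuity [13] and partial smoothness [12, 15]. The penalty in Lemma 3.3 is an analogue of the minimax concave penalty [20], and convex functions built from ridge functions appear in [3, 4]. The Lusin-type theorem in [2] is also related, but it assumes local strong convexity and allows an exceptional set.

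Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal B(\delta,u)$ is the closed ball of radius $\delta$ about $u$. *Definable* means definable in an o-minimal structure on the real field. The reader may substitute *semialgebraic*. We use smooth cell decomposition, definable choice and the basic properties of dimension [14].

## 2. Exact smoothing with a given Lipschitz constant

Let $G:\mathbb R^n\to\mathbb R^n$ be any $c$-Lipschitz mapping with $c>0$, and write

$$u\sim v\quad\Longleftrightarrow\quad\|G(u)-G(v)\|=c\|u-v\|.\tag{2.1}$$

If $u\sim v$, the equality case of the triangle inequality shows that $G$ is affine on the segment $[u,v]$.

**Proposition 2.1.** *If $G$ has a $c$-Lipschitz exact smoothing, then $\sim$ is transitive.*

*Proof.* Let $u\sim v$ and $u\sim w$. Choose $\mu$ such that $\mathcal G(\cdot,\mu)=G$ at these three points, and put $B=\mathcal G'(u,\mu)$. Since $\mathcal G(\cdot,\mu)$ is affine on $[u,v]$ and $[u,w]$,

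$$B(v-u)=G(v)-G(u),\qquad B(w-u)=G(w)-G(u).$$

As $\|B\|\le c$, the vectors $d$ with $\|Bd\|=c\|d\|$ form the subspace $\ker(c^2I-B^{\rm T}B)$. It contains $v-u$ and $w-u$, hence $v-w$. Thus $v\sim w$. ∎

For example, $c|u|$ has no $c$-Lipschitz exact smoothing on $\mathbb R$. For the converse, and again in Section 3, we need an approximation lemma. For a closed set $E$, put $\omega_E(u)=\min\{1,\operatorname{dist}(u,E)^2\}$.

**Lemma 2.2.** *Let $S:\mathbb R^n\to\mathbb R^n$ be nonexpansive, and of class $C^r$, $1\le r\le\infty$, on an open set $U$ containing the closed set $E$. Suppose that every point outside $E$ has a neighborhood on which $S$ has Lipschitz constant less than 1. For every $\epsilon>0$ there is a nonexpansive $C^r$ mapping $\bar S$ such that*

$$\|\bar S-S\|\le\epsilon\,\omega_E\ \text{ on }\mathbb R^n,\qquad\|\bar S'(u)\|<1\ \text{ for }u\notin E.$$

*If $S$ is a gradient, then $\bar S$ can be chosen to be a gradient.*

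*Proof.* Take a locally finite smooth partition of unity $\{\theta_i\}_{i\ge0}$ with the following properties. The support of $\theta_0$ lies in $U$. For $i\ge1$, the support of $\theta_i$ is a compact subset of an open ball disjoint from $E$, on which $S$ has Lipschitz constant $\lambda_i<1$. The function

$$\lambda=\theta_0\|S'\|+\sum_{i\ge1}\theta_i\lambda_i$$

is continuous, and is less than 1 outside $E$.

Let $S_i$ be a mollification of $S$ with radius so small that, on the support of $\theta_i$,

$$\|S_i'\|\le\lambda_i,\qquad\|S_i-S\|\le\epsilon\,\omega_E,\qquad\|S_i-S\|\,\|\nabla\theta_i\|\le2^{-i-1}(1-\lambda).$$

Then $\bar S=\theta_0S+\sum_{i\ge1}\theta_iS_i$ is $C^r$ and satisfies the error bound. Moreover,

$$\bar S'=\theta_0S'+\sum_{i\ge1}\theta_iS_i'+\sum_{i\ge1}(S_i-S)\nabla\theta_i^{\rm T},$$

so $\|\bar S'\|\le(1+\lambda)/2$.

If $S=\nabla f$, take instead $\bar S=\nabla(\theta_0f+\sum_{i\ge1}\theta_if_i)$, with mollifications $f_i$ of $f$. The additional terms in $\bar S$ and $\bar S'$ are products of $f_i-f$ or $\nabla f_i-\nabla f$ with derivatives of $\theta_i$. They are absorbed by decreasing the radii. ∎

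We fix the smooth function $\chi$ with $\chi(t)=0$ for $t\le0$ and $\chi''(t)=e^{-t-1/t}$ for $t>0$.

**Theorem 2.3.** *Let $G$ be $c$-Lipschitz and piecewise affine, with finitely many polyhedral pieces. Then $G$ has a $c$-Lipschitz exact smoothing if and only if the relation (2.1) is transitive. In that case the smoothing can be chosen of class $C^\infty$.*

*Proof.* Necessity is Proposition 2.1. Suppose that $\sim$ is transitive, and scale so that $c=1$.

We first partition $\mathbb R^n$ into finitely many convex unions of equivalence classes, on each of which $G$ is affine. Every class is closed and convex, and $G$ is affine on it. Partition $\mathbb R^n$ into finitely many relatively open convex polyhedra $\sigma$ on which $G$ is affine, with matrices $A_\sigma$. The vectors $d$ parallel to $\sigma$ with $\|A_\sigma d\|=\|d\|$ form a subspace $L_\sigma$.

Every class meets some $\sigma$ in a convex set of the same dimension as the class. The class is then parallel to a subspace of $L_\sigma$, and the linear part of $G$ on it is $A_\sigma$. Hence $u\sim v$ if and only if, for some $\sigma$,

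$$u-v\in L_\sigma,\qquad G(u)-G(v)=A_\sigma(u-v),\tag{2.2}$$

and one $\sigma$ serves a whole class. In particular, $\sim$ is semilinear, that is, a finite Boolean combination of linear inequalities.

A closed convex Boolean combination of half-spaces is a polyhedron whose affine hull and facets are cut out by their bounding hyperplanes. There is therefore a finite set $\mathcal A$ of vectors such that the class of every $p$ is

$$\{u:\langle a,u\rangle\le b_a(p)\text{ for all }a\in\mathcal A\},\qquad b_a(p)=\sup_{u\sim p}\langle a,u\rangle.$$

Choose a semilinear set of representatives of the classes [14, Chapter 6]. Partition it into finitely many relatively open convex polyhedra $\tau_j$ such that, on each $\tau_j$, the mapping $G$ is affine, one $\sigma$ serves in (2.2), and each $b_a$ is affine or identically $+\infty$.

The set $\{(p,u):p\in\tau_j,\ u\sim p\}$ is convex and is a countable union of compact sets. Its image under the affine mapping $(p,u)\mapsto(u,G(p)+A_\sigma(u-p))$ is the graph of $G$ over the union $V_j$ of the classes represented in $\tau_j$. Thus $V_j$ is convex and $G$ is affine on $V_j$. Composing with the projection onto $\operatorname{aff}V_j$, we obtain a nonexpansive affine mapping $G_j$ on $\mathbb R^n$ that equals $G$ on $V_j$.

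Each $V_j$ is an increasing union of a sequence of compact convex sets. It therefore suffices, given nonempty compact convex sets $E_j\subset V_j$, to find a smooth nonexpansive mapping equal to $G$ on $E=\bigcup_jE_j$.

Enumerate the rational pairs $(a_i,b_i)$ with $\langle a_i,\cdot\rangle\le b_i$ on $E_j$, and put

$$h_j(u)=\sum_i\epsilon_i\,\chi(\langle a_i,u\rangle-b_i).$$

Choose $\epsilon_i>0$ decreasing so fast that $h_j$ is smooth and $\nabla^2h_j\preceq I$. Then $\nabla h_j=0$ on $E_j$. For $u\notin E_j$, the pairs that strictly separate $u$ from $E_j$ form a nonempty open set, so $\nabla^2h_j(u)\succ0$. Hence $S_j=G_j\circ(I-\nabla h_j)$ is smooth and nonexpansive, equals $G$ on $E_j$, and has $\|S_j'\|<1$ outside $E_j$.

Points of different sets $E_j$ are not equivalent. By compactness, there is $t>0$ such that the closed $2t$-neighborhoods of the $E_j$ are disjoint, and $\|S_i(u)-S_j(v)\|<\|u-v\|$ whenever $u$ and $v$ lie in the neighborhoods of $E_i$ and $E_j$ with $i\ne j$.

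Consider the mapping equal to $S_j$ on each compact set $Z_j=\{t\le\operatorname{dist}(\cdot,E_j)\le2t\}$. Its Lipschitz constant on $\bigcup_jZ_j$ is less than 1. For points in different sets this follows from compactness. For $u,v\in Z_j$, the difference quotient is at most $\int_0^1\|S_j'(u+s(v-u))\|\,ds$, which is continuous in $(u,v)$ and less than 1. Kirszbraun's theorem extends the mapping to a mapping $S_0$ on $\mathbb R^n$ with the same constant.

Define $S=S_j$ where $\operatorname{dist}(\cdot,E_j)<2t$, and $S=S_0$ where $\operatorname{dist}(\cdot,E)>t$. These definitions agree on the overlaps, and $S$ satisfies the hypotheses of Lemma 2.2. That lemma gives the required mapping. ∎

Theorem 2.3 applies to (1.1) with affine $H$, $Q$ and polyhedral $\Omega$. It decides whether the least Lipschitz constant of $G$, which may be smaller than $c_Hc_Q$, can be kept. Beyond piecewise affine mappings, transitivity is not sufficient; see Example 4.4.

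## 3. Anderson acceleration method with exact smoothing

### 3.1. Exact smoothing of projections

For $L>0$, let $\mathcal C_L$ be the class of mappings $N:\mathbb R^l\to\mathbb R^l$ such that

$$\|N(x)-N(x')\|^2\le L\langle N(x)-N(x'),x-x'\rangle\quad\text{for all }x,x'.\tag{3.1}$$

Equivalently, $(2/L)N-I$ is nonexpansive. If $N\in\mathcal C_L$, then $\Phi=I-N$ satisfies

$$\|\Phi(x)-\Phi(x')\|^2\le\|x-x'\|^2-(2/L-1)\|N(x)-N(x')\|^2.\tag{3.2}$$

A mapping $P$ is firmly nonexpansive exactly when $I-P\in\mathcal C_1$. Projections, proximal mappings of closed proper convex functions and resolvents of maximal monotone operators have this property [5].

In this subsection, $P$ is a definable firmly nonexpansive mapping on $\mathbb R^l$ and $r\ge2$ is an integer. We write

$$N=I-P,\qquad Y=N(\mathbb R^l),\qquad X(y)=N^{-1}(y).$$

For $P=P_\Omega$, the fiber $X(y)$ is the translate by $y$ of the face of $\Omega$ exposed by $y$.

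The construction has three stages. We first thicken the fibers over a compact subset of $Y$, which makes the mapping smooth near the original fibers. We then make the mapping locally strongly monotone off these fibers. This removes the thickening and creates the slack needed for the last stage, an application of Lemma 2.2.

**Lemma 3.1.** *The set $Y$ is a disjoint union of finitely many embedded $C^{r+1}$ manifolds $M_j$ such that each $M=M_j$ has the following properties.*

(i) *There is a $C^r$ mapping $s$ on $M$ with $s(y)\in X(y)$.*

(ii) *If $y\in M$ and $x\in X(y)$, then $\operatorname{dist}(x,X(y'))=O(\|y'-y\|)$ as $y'\to y$ in $M$.*

(iii) *$X(y)\subset s(y)+(T_yM)^\perp$ for every $y\in M$.*

*Proof.* We partition an arbitrary definable subset of $Y$, by induction on its dimension. Choose a definable selection $s$ of $X$, and decompose the subset into $C^{r+1}$ cells on which $s$ is $C^r$.

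In a cell $M$, let $Z$ be the definable set of points $y$ at which (ii) fails for some $x\in X(y)$. Suppose that $Z$ has nonempty interior in $M$. Select such an $x=\xi(y)$ definably. The mapping $\xi$ is $C^1$ on some nonempty open subset of $M$, and there

$$\operatorname{dist}(\xi(y),X(y'))\le\|\xi(y)-\xi(y')\|=O(\|y'-y\|),$$

a contradiction. Hence $\dim\overline Z<\dim M$. Keep $M\setminus\overline Z$ and apply the induction hypothesis to $M\cap\overline Z$. This proves (i) and (ii).

For (iii), take $x\in X(y)$ and a $C^1$ curve $y_t$ in $M$ with $y_0=y$ and velocity $v$. Monotonicity of $N$ gives $\langle s(y_t)-x,y_t-y\rangle\ge0$. Dividing by $t\downarrow0$ gives $\langle s(y)-x,v\rangle\ge0$. Since $v\in T_yM$ is arbitrary, (iii) follows. ∎

**Lemma 3.2.** *Let $y_0=N(x_0)\in M=M_j$. There are $\kappa>0$ and a $C^r$ mapping $N^0$ from a neighborhood of $x_0$ into $M$, with $N^0(x_0)=y_0$, such that every $x$ in this neighborhood can be written as*

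$$x=x'+\nu,\qquad x'\in X(N^0(x)),\quad\nu\perp T_{N^0(x)}M,\quad\|\nu\|\le\kappa\|x-x_0\|.$$

*Proof.* The normal bundle $\{(y,\nu):y\in M,\ \nu\perp T_yM\}$ is a $C^r$ manifold of dimension $l$. On it define $\Theta(y,\nu)=s(y)+\nu$. By Lemma 3.1(iii), $x_0=\Theta(y_0,\nu_0)$ for some $\nu_0$. We show that the differential of $\Theta$ is injective at this point.

Let $(y_t,\nu_t)$ be a $C^1$ curve through it with $\Theta_t:=\Theta(y_t,\nu_t)=x_0+o(t)$. By Lemma 3.1(ii), there are $x_t\in X(y_t)$ with $x_t=x_0+O(t)$. The vector $x_t-\Theta_t$ is $O(t)$ and is normal to $M$ at $y_t$. The component of $y_t-y_0$ normal to $M$ at $y_t$ is $O(t^2)$. Thus (3.1) gives

$$\|y_t-y_0\|^2\le\langle y_t-y_0,x_t-\Theta_t\rangle+\langle y_t-y_0,\Theta_t-x_0\rangle=o(t^2).$$

So $y_t$ has zero velocity at $t=0$, and so does $\nu_t=\Theta_t-s(y_t)$.

Let $N^0$ be the first component of the local inverse of $\Theta$. For $x$ near $x_0$, let $x'$ be a point of $X(N^0(x))$ nearest to $x_0$. By Lemma 3.1(iii), $x-x'$ is normal to $M$ at $N^0(x)$. By Lemma 3.1(ii), it is $O(\|x-x_0\|)$. ∎

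The next lemma thickens the fibers.

**Lemma 3.3.** *Let $K_j\subset M_j$ be compact. There are $\Lambda\ge0$ and neighborhoods $K_j'$ of $K_j$ in $M_j$ such that, for every $\eta>0$ with $\eta\Lambda<1$, some $\hat N\in\mathcal C_{1/(1-\eta\Lambda)}$ has the following properties.*

(i) *For every $x$ there is $x'\in\mathcal B(3\eta,x)$ with $\hat N(x)=N(x')$.*

(ii) *If $y\in K_j'$, $x'\in X(y)$, $\nu\perp T_yM_j$ and $\|\nu\|\le\eta$, then $\hat N(x'+\nu)=y$.*

(iii) *If $N$ is a gradient, so is $\hat N$.*

*Proof.* Choose $t>0$ so that the open $t$-neighborhoods of the $K_j$ are disjoint, and the nearest point mapping $\pi_j$ onto $M_j$ is well defined and $C^2$ on the $j$th one. Take a smooth function $0\le\theta_j\le1$ with compact support in that neighborhood, equal to 1 on an open set $U_j\supset K_j$, and with $\|\nabla\theta_j\|\le2/t$. Put $K_j'=M_j\cap U_j$ and

$$V(y)=\sum_j\theta_j(y)(y-\pi_j(y)),\qquad p(y)=\|V(y)\|=\sum_j\theta_j(y)\operatorname{dist}(y,M_j).$$

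Then $p$ is 3-Lipschitz. Since $V$ is $C^2$ with compact support, there is $\Lambda$ such that $\langle e,V\rangle+\frac\Lambda2\|\cdot\|^2$ is convex whenever $\|e\|\le1$. The supremum of these functions, $p_1=p+\frac\Lambda2\|\cdot\|^2$, is convex. Write $\partial p=\partial p_1-\Lambda I$, and consider

$$N^{-1}+\eta\,\partial p=(1-\eta\Lambda)I+\big[(N^{-1}-I)+\eta\,\partial p_1\big].\tag{3.3}$$

The operator $N^{-1}-I$ is maximal monotone by Minty's theorem. The bracket is maximal monotone by the sum theorem, since $\partial p_1$ has full domain [5]. Hence the inverse $\hat N$ of (3.3) is single-valued, is defined everywhere and belongs to $\mathcal C_{1/(1-\eta\Lambda)}$.

Elements of $\partial p$ have norm at most 3, which gives (i). At $y\in K_j'$ we have $V(y)=0$, and $V'(y)$ is the orthogonal projector onto $(T_yM_j)^\perp$. Every function $\langle e,V\rangle$ with $\|e\|\le1$ touches $p$ from below at $y$. Thus $\partial p(y)$ contains the unit ball of $(T_yM_j)^\perp$, which gives (ii).

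If $N=\nabla f$, then $f$ is convex and (3.3) is the subdifferential of the strongly convex function $f^*+\eta p$. So $\hat N$ is the gradient of its conjugate. ∎

The second stage uses the following function. Some care is needed because the fibers may be unbounded.

**Lemma 3.4.** *Suppose that $\operatorname{aff}Y=\mathbb R^l$. Let $K\subset Y$ be compact, and put*

$$\Gamma=\{(x,y):y\in K,\ x\in X(y)\},\qquad\Sigma=\{(x,y):y\in Y,\ \operatorname{dist}(x,X(y))\le1\}.$$

*For every $\delta>0$ there is $h\in C^\infty(\mathbb R^{2l})$ such that its derivatives of orders 1, 2 and 3 have norm at most $\delta$, all its derivatives vanish on $\Gamma$, and $h_{xx}\succ0$ on $\Sigma\setminus\Gamma$.*

*Proof.* Fix $(x_0,y_0)\in\Sigma\setminus\Gamma$, and let $O$ be the interior of $\operatorname{conv}Y$. We first show that for each $z\in O$ there are $\epsilon,C>0$ with

$$\langle z-y_0,x\rangle\le C-\epsilon\|x\|\quad\text{for }(x,y)\in\Sigma,\ \|y-y_0\|\le\epsilon.\tag{3.4}$$

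Choose $\epsilon$ and finitely many points $y_k=N(x_k)$, $k\ge1$, whose convex hull contains $\mathcal B(2\epsilon,z)$. For $(x,y)$ as in (3.4), monotonicity gives

$$\langle y_k-y,x\rangle\le(\|x_k\|+1)\|y_k-y\|\le C.$$

Hence $\langle z'-y,x\rangle\le C$ for all $z'\in\mathcal B(2\epsilon,z)$, and (3.4) follows.

Next we separate $x_0$ from the section $\Gamma_0=\{x:(x,y_0)\in\Gamma\}$. If $y_0\notin K$, this section is empty and we put $a=0$. Otherwise $N(x_0)\ne y_0$. For small $t>0$, put $x'=x_0-t(N(x_0)-y_0)$ and $a=N(x')-y_0$. Monotonicity and continuity give

$$\sup_{x\in\Gamma_0}\langle a,x\rangle\le\langle a,x'\rangle<\langle a,x_0\rangle.$$

In both cases $y_0+a\in Y$.

Take affinely independent points $z_0,\dots,z_l\in O$, and put $a_i=(1-\tau)a+\tau(z_i-y_0)$ with $0<\tau<1$. These vectors span $\mathbb R^l$, and $y_0+a_i\in O$. By (3.4) for $z=z_i$, we can choose $\tau$ small and numbers $b_i$ so that

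$$\sup_{x\in\Gamma_0}\langle a_i,x\rangle<b_i<\langle a_i,x_0\rangle.$$

By (3.4) for $z=y_0+a_i$, there are $\epsilon,R>0$ such that the sets

$$\{(x,y)\in\Sigma:\|y-y_0\|\le\epsilon,\ \langle a_i,x\rangle\ge b_i\}$$

lie in $\{\|x\|<R\}$. Their intersections with the closed set $\Gamma$ are compact and contain no point with $y=y_0$. After decreasing $\epsilon$, these intersections are empty.

Take a smooth function $\theta\ge0$ supported in $\mathcal B(\epsilon,y_0)$ with $\theta(y_0)=1$, and a smooth compactly supported function $\zeta$ equal to 1 on $\mathcal B(R,0)$. The function

$$g(x,y)=\zeta(x)\theta(y)\sum_i\chi(\langle a_i,x\rangle-b_i)$$

has compact support disjoint from $\Gamma$. On $\Sigma$,

$$g_{xx}=\theta(y)\sum_i\chi''(\langle a_i,x\rangle-b_i)\,a_ia_i^{\rm T}\succeq0,$$

and this matrix is positive definite at $(x_0,y_0)$.

As $(x_0,y_0)$ varies, countably many of the open sets $\{g_{xx}\succ0\}$ cover $\Sigma\setminus\Gamma$. Let $h$ be the sum of the corresponding functions, with positive weights so small that the series converges in every $C^k$ norm and the stated bounds hold. ∎

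**Theorem 3.5.** *Let $P:\mathbb R^l\to\mathbb R^l$ be definable and firmly nonexpansive, and let $r\ge2$ be an integer. There are $C^r$ mappings $\Phi(\cdot,\mu)$, $\mu\in(0,1]$, with the following properties, where $N=I-P$ and $N_\mu=I-\Phi(\cdot,\mu)$.*

(i) *$N_\mu\in\mathcal C_{1+\sqrt\mu/2}$. In particular, $\Phi(\cdot,\mu)$ is nonexpansive.*

(ii) *$\|\Phi(x,\mu)-P(x)\|\le\mu$ for all $x$.*

(iii) *For every $x_0$, with $y_0=N(x_0)$, there are $\bar\mu,\beta>0$ and a matrix $J$ such that for all $\mu\le\bar\mu$,*

$$N_\mu^{-1}(y_0)=N^{-1}(y_0),\tag{3.5}$$

$$\|\Phi(x,\mu)-P(x_0)-J(x-x_0)\|\le\frac\beta\mu\|x-x_0\|^2\quad\text{for all }x.\tag{3.6}$$

*In particular, $\Phi$ is an exact smoothing of $P$.*

(iv) *If $P$ is a gradient, as projections and proximal mappings are, then so is $\Phi(\cdot,\mu)$.*

*Proof.* Let $W$ be the subspace parallel to $\operatorname{aff}Y$. By (3.1), $N(x+d)=N(x)$ for $d\perp W$. Hence $N=N(0)+N_W\circ P_W$, where $N_W=N|_W-N(0)$ maps $W$ into $W$. A smoothing for $N_W$ gives one for $N$ by the same formula, with all four properties. We may therefore assume that $\operatorname{aff}Y=\mathbb R^l$.

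For each $j$, choose compact sets $\emptyset=K_j^0\subset K_j^1\subset\cdots$ in $M_j$ whose relative interiors cover $M_j$. Let $\Lambda_k$ be the constant of Lemma 3.3 for the sets $K_j^k$, with $\Lambda_0=0$. Let $k(\mu)$ be the largest $k\le1/\mu$ with $\Lambda_k\le\mu^{-1/2}$. Then $k(\mu)\to\infty$ as $\mu\downarrow0$. Fix $\mu$ and put

$$K=\bigcup_jK_j^{k(\mu)},\qquad E=N^{-1}(K),\qquad\eta=\mu/6,\qquad L=1+\sqrt\mu/5,\qquad L_2=1+\sqrt\mu/2.$$

*Step 1: smoothness near $E$.* Since $\eta\Lambda_{k(\mu)}\le\sqrt\mu/6$, Lemma 3.3 gives $\hat N\in\mathcal C_L$ with $\|\hat N-N\|\le\mu/2$ and $\hat N=N$ on $E$. By Lemma 3.3(ii), near each point of $E$ the mapping $\hat N$ coincides with the mapping $N^0$ of Lemma 3.2. So $\hat N$ is $C^r$ near $E$.

*Step 2: strong monotonicity off $E$.* Take $h$ from Lemma 3.4, with $\delta\le1/10$ to be fixed below. The contraction mapping theorem shows that the equation

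$$y=\hat N\big(x+\nabla_yh(x,y)\big)\tag{3.7}$$

has a unique solution $y(x)$. This solution is Lipschitz with constant $L(1+\delta)/(1-L\delta)\le2$. Define

$$\tilde N(x)=y(x)+\nabla_xh(x,y(x)).$$

By Lemma 3.3(i), $(x,y(x))\in\Sigma$ for every $x$. If $x\in E$, then $y=N(x)$ solves (3.7), so $(x,y(x))\in\Gamma$ and $\tilde N(x)=N(x)$. Since $\nabla^2h=0$ on $\Gamma$, the implicit function theorem shows that $\tilde N$ is $C^r$ near $E$. Taylor's formula gives

$$\|\tilde N(x)-\hat N(x)\|\le3\|\nabla h(x,y(x))\|\le9\delta\,\omega_E(x).\tag{3.8}$$

At a point where $y(\cdot)$ is differentiable, fix a vector $d$ and put $e=y'(x)d$ and $q=\langle h_{xx}d,d\rangle\ge0$. Derivatives of $h$ are evaluated at $(x,y(x))$. Applying (3.1) for $\hat N$ to difference quotients of (3.7), we get

$$L^{-1}\|e\|^2\le\langle e,\ d+h_{yx}d+h_{yy}e\rangle.$$

Now $\tilde N'd=e+h_{xy}e+h_{xx}d$, and $\langle h_{xy}e,d\rangle=\langle e,h_{yx}d\rangle$. Since $0\preceq h_{xx}\preceq\delta I$, it follows that

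$$\langle\tilde N'd,d\rangle\ge(L^{-1}-\delta)\|e\|^2+q,\qquad\|\tilde N'd\|\le(1+\delta)\|e\|+\sqrt{\delta q}.$$

The Cauchy–Schwarz inequality then yields

$$\|\tilde N'd\|^2\le L_1\langle\tilde N'd,d\rangle,\qquad L_1=\frac{(1+\delta)^2}{L^{-1}-\delta}+\delta.$$

Choose $\delta$ so that $L_1<L_2$ and $9\delta\le\mu/4$. The Lipschitz mapping $S=(2/L_2)\tilde N-I$ then satisfies, almost everywhere,

$$\|S'd\|^2\le\|d\|^2-\frac{4(L_2-L_1)}{L_2^2}\langle h_{xx}d,d\rangle.$$

The matrix $h_{xx}(x,y(x))$ is continuous in $x$ and positive definite for $x\notin E$. Thus $S$ satisfies the hypotheses of Lemma 2.2.

*Step 3: smoothness everywhere.* Apply Lemma 2.2 with $\epsilon=\mu/4$, and put $N_\mu=(L_2/2)(I+\bar S)$. Then $N_\mu\in\mathcal C_{L_2}$, and (3.8) gives

$$\|N_\mu-\hat N\|\le(\mu/2)\,\omega_E.\tag{3.9}$$

Together with (3.2), this proves (i) and (ii). It also shows that $N_\mu=N$ on $E$.

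*Step 4: proof of (iii).* Let $y_0\in M_j$. For all small $\mu$, the set $K$ contains a fixed neighborhood of $y_0$ in $M_j$. Hence $N^{-1}(y_0)\subset N_\mu^{-1}(y_0)$. Conversely, let $N_\mu(x)=y_0$ with $x\ne x_0$. Then $\|\bar S(x)-\bar S(x_0)\|=\|x-x_0\|$, which forces $\|\bar S'\|=1$ on $[x_0,x]$. So $x\in E$ and $N(x)=y_0$. This proves (3.5).

Let $N^0$ and $\kappa$ be given by Lemma 3.2 at $x_0$. They do not depend on $\mu$. For small $\mu$, Lemma 3.3(ii) gives $\hat N=N^0$ on $\mathcal B(\mu/(6\kappa),x_0)$. On this ball, the first order Taylor remainder of $\hat N$ at $x_0$ is at most a fixed multiple of $\|x-x_0\|^2$. Outside it, since $\hat N$ is 2-Lipschitz, the remainder is at most

$$4\|x-x_0\|\le\frac{24\kappa}\mu\|x-x_0\|^2.$$

By (3.9), passing to $N_\mu$ adds at most $\|x-x_0\|^2$. This proves (3.6) with $J=I-(N^0)'(x_0)$.

*Step 5: proof of (iv).* If $N$ is a gradient, then $\hat N=\nabla\hat f$ for some $\hat f$, by Lemma 3.3(iii). With $y=y(x)$, consider the locally Lipschitz function

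$$x\mapsto\hat f\big(x+\nabla_yh(x,y)\big)-\langle\nabla_yh(x,y),y\rangle+h(x,y).$$

By (3.7), its gradient equals $\tilde N$ almost everywhere, and hence everywhere because $\tilde N$ is continuous. So $S$ is a gradient, and we use the last assertion of Lemma 2.2 in Step 3. ∎

**Remark 3.1.** For $P=P_\Omega$, the class in (i) cannot be replaced by $\mathcal C_1$ unless $\Omega$ is affine. If $\Omega$ is not affine, take $w\in\operatorname{aff}\Omega\setminus\Omega$ and $v=P_\Omega(w)$. There is $v'\in\Omega$ with $\langle w-v,v'-v\rangle<0$. For the nonexpansive mapping $R=2P_\Omega-I$, we have $v\sim w$ and $v\sim v'$, but

$$\|R(w)-R(v')\|^2=\|w-v'\|^2+4\langle w-v,v'-v\rangle<\|w-v'\|^2.$$

By Proposition 2.1, $R$ has no nonexpansive exact smoothing. Hence $P_\Omega$ has no firmly nonexpansive one.

**Remark 3.2.** Where $P$ is not differentiable, the factor $\beta/\mu$ in (3.6) cannot be replaced by $o(1/\mu)$. Otherwise, (ii) and (3.6) with $\mu=t\|x-x_0\|$ would bound $\|P(x)-P(x_0)-J(x-x_0)\|$ by $(t+o(1))\|x-x_0\|$ for every $t>0$.

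### 3.2. A safeguarded Anderson(m) algorithm

We return to (1.1), under the following assumption.

**Assumption 3.1.**

(i) $\Omega$ is nonempty, closed, convex and definable.

(ii) $Q$ is $c_Q$-Lipschitz on $\mathbb R^n$, and $H$ is $c_H$-Lipschitz on an open set containing $\Omega+\mathcal B(\mu_0,0)$, where $\mu_0\in(0,1]$. Both have locally Lipschitz derivatives.

(iii) $0<c=c_Hc_Q\le1$, and $G$ has a fixed point $u^*$.

Neither $H$ nor $Q$ needs to be definable. Let $\Phi$ be given by Theorem 3.5 for $P_\Omega$, and define

$$\mathcal G(u,\mu)=H(\Phi(Q(u),\mu)),\qquad\mathcal F(u,\mu)=\mathcal G(u,\mu)-u,\qquad0<\mu\le\mu_0.$$

**Theorem 3.6.** *Suppose that Assumption 3.1 holds.*

(i) *Each $\mathcal G(\cdot,\mu)$ is $c$-Lipschitz, has a locally Lipschitz derivative and satisfies $\|\mathcal G(\cdot,\mu)-G\|\le c_H\mu$.*

(ii) *There is $\bar\mu>0$ such that $\mathcal G(\cdot,\mu)$ and $G$ have the same set of fixed points for all $\mu\le\bar\mu$.*

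(iii) *There are a matrix $B$ and $\beta,\delta>0$ such that*

$$\|\mathcal G(u,\mu)-u^*-B(u-u^*)\|\le\frac\beta\mu\|u-u^*\|^2\quad\text{for all }u\in\mathcal B(\delta,u^*),\ \mu\le\bar\mu.$$

*Proof.* Statement (i) follows from Theorem 3.5(i) and (ii). Take $\bar\mu\le\mu_0$ and $J$ from Theorem 3.5(iii) at $x_0=Q(u^*)$, and let $\mu\le\bar\mu$. Then $\mathcal G(u^*,\mu)=u^*$.

If $u$ is a fixed point of $\mathcal G(\cdot,\mu)$, then

$$\|u-u^*\|\le c_H\|\Phi(Q(u),\mu)-\Phi(x_0,\mu)\|\le c_H\|Q(u)-x_0\|\le\|u-u^*\|.$$

Equality holds throughout, so (3.2) gives $N_\mu(Q(u))=y_0$. By (3.5), also $N(Q(u))=y_0$. Thus $\Phi(Q(u),\mu)=P_\Omega(Q(u))$ and $G(u)=u$. Interchanging $N$ and $N_\mu$ proves the reverse inclusion.

Statement (iii) follows from (3.6) and the Taylor expansions of $Q$ and $H$, with $B=H'(P_\Omega(x_0))JQ'(u^*)$. ∎

For $c<1$, Theorem 3.6 verifies conditions (i)–(iv) of [17, Definition 2.1] for every definable closed convex set, with contraction factor $c$ for every $\mu$. For $c=1$, the proof of (ii) depends on $\Phi(\cdot,\mu)$ having Lipschitz constant at most 1, and would fail with any larger constant.

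The threshold $\bar\mu$ depends on the unknown solution. The following algorithm does not use it. The acceptance test is of the nonmonotone type studied in [7], and the local estimate in the proof is that of [8, 19].

> **Algorithm 3.1 (Anderson(m) with exact smoothing).**
>
> Choose $u_0\in\mathbb R^n$, an integer $m\ge1$, $M_\alpha\ge1$ and $\sigma\in(c,1)$. Set $\mu=\mu_0$ and $k_0=0$. For $k=0,1,\dots$:
>
> 1. If $\|\mathcal F(u_k,\mu)\|<\mu\|F(u_k)\|$, halve $\mu$ and set $k_0=k$.
> 2. For $\max\{k_0,k-m\}\le j\le k$, put $\mathcal F_j=\mathcal F(u_j,\mu)$. Let $R_k$ be the largest of their norms.
> 3. Minimize $\|\sum_j\alpha_j\mathcal F_j\|$ subject to $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le M_\alpha$. Put $\hat u=\sum_j\alpha_j\mathcal G(u_j,\mu)$.
> 4. If $\|\mathcal F(\hat u,\mu)\|\le\sigma R_k$, set $u_{k+1}=\hat u$. Otherwise set $u_{k+1}=\mathcal G(u_k,\mu)$.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds with $c<1$. From every starting point, Algorithm 3.1 reduces $\mu$ finitely many times, accepts $\hat u$ at all but finitely many steps, and satisfies*

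$$\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}\le c,\qquad\limsup_{k\to\infty}\|F(u_k)\|^{1/k}\le c.$$

*Proof.* If $\mu\le\min\{\bar\mu,(1-c)/(1+c)\}$, Theorem 3.6 gives

$$\|\mathcal F(u,\mu)\|\ge(1-c)\|u-u^*\|\ge\mu\|F(u)\|\quad\text{for all }u.$$

So $\mu$ is eventually constant. From then on, both alternatives in step 4 give $\|\mathcal F_{k+1}\|\le\sigma R_k$, and therefore $R_k\to0$. By step 1, $\|F(u_k)\|\le R_k/\mu\to0$. Hence $u_k\to u^*$ and $\mathcal G(u^*,\mu)=u^*$.

Put $B=\mathcal G'(u^*,\mu)$ and $\bar e=\sum_j\alpha_j(u_j-u^*)$. The coefficients are bounded and $\|u_j-u^*\|\le R_k/(1-c)$, so

$$\hat u-u^*=B\bar e+o(R_k),\qquad\sum_j\alpha_j\mathcal F_j=(B-I)\bar e+o(R_k).$$

It follows that

$$\|\mathcal F(\hat u,\mu)\|=\Big\|B\sum_j\alpha_j\mathcal F_j\Big\|+o(R_k)\le c\|\mathcal F_k\|+o(R_k).$$

Thus $\hat u$ is accepted for large $k$. Given $\hat c\in(c,1)$, the last term is eventually at most $(\hat c-c)\hat c^{\,m}R_k$, and induction gives $\|\mathcal F_k\|=O(\hat c^{\,k})$. Both $\|u_k-u^*\|$ and $\|F(u_k)\|$ are $O(\|\mathcal F_k\|)$, which proves the two estimates. ∎

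## 4. Applications and examples

Theorem 3.5 is an existence result, and its proof does not give an inexpensive formula for a general set. This section describes the problems it covers, one case with a closed formula, and two counterexamples. We report no numerical experiments.

### 4.1. Variational inequalities and convex minimization

**Example 4.1.** Let $G(u)=P_\Omega(u-\alpha A(u))$, where $A$ is $C^2$ and $\ell$-Lipschitz. The set $\Omega$ may be any polyhedron or spectrahedron, or an intersection of second order, power or exponential cones with an affine space. All these sets are definable.

If $A$ is strongly monotone with modulus $\tau$ and $0<\alpha<2\tau/\ell^2$, then $I-\alpha A$ is a contraction and Theorem 3.7 applies. Neither strict complementarity nor a constraint qualification is needed.

If $A=\nabla f$ for a convex function $f$ that attains its minimum on $\Omega$, and $0<\alpha\le2/\ell$, then we may take $c=1$. By Theorem 3.6, for small $\mu$ the minimizers of $f$ on $\Omega$ are exactly the fixed points of the smooth nonexpansive mapping $u\mapsto\Phi(u-\alpha\nabla f(u),\mu)$. One family $\Phi$ serves every objective function, and only $\bar\mu$ depends on $f$ and $\alpha$.

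### 4.2. Semidefinite complementarity problems

**Example 4.2.** Let $\Omega$ be the cone of positive semidefinite matrices of order $p$, with the Frobenius norm. The $C^1$ function $\psi(\cdot,\mu)$ of [6] vanishes on $(-\infty,0]$, is strictly increasing on $[0,\infty)$ and equals $t$ for $t\ge\mu+2\sqrt\mu$. It also satisfies $0\le\psi'\le1+\sqrt\mu/2$ and $|\psi(t,\mu)-\max\{t,0\}|\le\mu/2$. For a spectral decomposition $Z=U\operatorname{diag}(\lambda_i)U^{\rm T}$, put

$$\Phi(Z,\mu)=Z+U\operatorname{diag}(\psi(-\lambda_i,\mu))U^{\rm T}.$$

The matrix function induced by a $C^1$ scalar function is $C^1$. Its derivative is self-adjoint, with eigenvalues given by first divided differences of the scalar function [9]. Hence $I-\Phi(\cdot,\mu)\in\mathcal C_{1+\sqrt\mu/2}$. Also $\|\Phi(\cdot,\mu)-P_\Omega\|\le\sqrt p\,\mu/2$.

The identity (3.5) holds at $Z$ as soon as every negative eigenvalue of $Z$ has modulus at least $\mu+2\sqrt\mu$. These properties suffice for the proofs of Theorem 3.6(ii) and Theorem 3.7. Each evaluation of $\Phi$ needs one spectral decomposition, as $P_\Omega$ does.

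### 4.3. Two counterexamples

Both examples use Baire's theorem. For an exact smoothing, the closed sets $\{\mathcal G(\cdot,1/k)=G\}$ cover the space. On any given submanifold, one of them therefore has nonempty relative interior.

**Example 4.3 (definability cannot be omitted in Theorem 3.5).** Enumerate the rationals as $q_1,q_2,\dots$. Let $\Omega\subset\mathbb R^2$ be the epigraph of a function $f$ with

$$f'(t)=\int_0^t\Big(1+\sum_{q_i<s}2^{-i}\Big)\,ds.$$

The function $f$ is strongly convex and $f'$ is Lipschitz, but $f'$ is not differentiable at any rational point.

Suppose that $P_\Omega$ has an exact smoothing, with any Lipschitz constants. Then $P_\Omega$ is $C^1$ on an open disc outside $\Omega$. Write $P_\Omega(x)=(t,f(t))$ there, so that

$$x_1=t+(f(t)-x_2)f'(t),\qquad f(t)>x_2.$$

Fix $x_2$. The right side of the equation is locally Lipschitz in $t$, so the $C^1$ function $x_1\mapsto t$ has nonzero derivative and a $C^1$ inverse. Hence $f'(t)=(x_1(t)-t)/(f(t)-x_2)$ is $C^1$ on an interval, a contradiction.

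**Example 4.4 (Theorem 2.3 does not extend to all definable mappings).** Let

$$\Omega=\{(z,t)\in\mathbb R^2\times\mathbb R:\|z\|\le1,\ 0\le t\le1\},\qquad H(z,t)=(z\cos t,\ z\sin t)\in\mathbb R^4,$$

and let $Q:\mathbb R^4\to\mathbb R^3$ delete the last coordinate. The mapping $G$ in (1.1) is globally subanalytic, hence definable. On $\Omega$,

$$\|H(z,t)-H(z',t')\|^2=\|z-z'\|^2+2\langle z,z'\rangle(1-\cos(t-t'))\le\|z-z'\|^2+(t-t')^2,$$

with equality exactly when $t=t'$. So $G$ is nonexpansive. With $c=1$ in (2.1), two points are related exactly when they have the same third and fourth coordinates and the same value of $(I-P_\Omega)\circ Q$. This relation is transitive.

Suppose that $G$ has a nonexpansive exact smoothing. Then some nonexpansive $C^1$ mapping $S$ equals $G$ on an open piece of the surface $\{(\cos s,\sin s,t,0):0<t<1\}$. Let $\gamma$ be a short coordinate curve in this piece. Both $\gamma$ and $\tilde\gamma=G\circ\gamma$ are smooth and have unit speed. For a smooth vector field $\nu$ along $\gamma$ that vanishes near the endpoints,

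$$\int\Big(\|\gamma'+\epsilon\nu'\|-\big\langle(S\circ(\gamma+\epsilon\nu))',\tilde\gamma'\big\rangle\Big)\ge0,$$

with equality at $\epsilon=0$. Integrate the second term by parts and differentiate at $\epsilon=0$. Since $\nu$ is arbitrary, we obtain

$$S'(\gamma)^{\rm T}\tilde\gamma''=\gamma''.$$

For both coordinate curves through a point, $\tilde\gamma''$ equals the value of $-G$ at that point. However, $\gamma''=0$ for the straight line and $\gamma''\ne0$ for the circle, a contradiction.

After multiplying $H$ by $c\in(0,1)$, this example also shows that the Lipschitz bound on $H$ in Assumption 3.1(ii) cannot be imposed on $\Omega$ alone.

## 5. Conclusions

The smoothing of [6] keeps the fixed point and the contraction factor, and neither property depends on the product structure of a box. By Theorem 3.5, every definable firmly nonexpansive mapping has a nonexpansive exact smoothing, with error at most $\mu$ and a Taylor remainder constant of the optimal order $1/\mu$ at each point. For problem (1.1), the smoothing preserves the whole solution set when $c\le1$. When $c<1$, it gives an Anderson(m) algorithm with r-factor at most $c$, also at degenerate solutions.

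For piecewise affine mappings, Theorem 2.3 gives a necessary and sufficient condition for exact smoothing with a given constant. We do not have such a condition for arbitrary convex sets or arbitrary definable mappings. Examples 4.3 and 4.4 show that further obstructions occur in both classes.
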